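\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Ac}{\mathcal A}\newcommand{\Bc}{\mathcal B}\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}\newcommand{\Fc}{\mathcal F}\newcommand{\Gc}{\mathcal G}
\newcommand{\Rc}{\mathcal R}\newcommand{\Sc}{\mathcal S}\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}\newcommand{\Wc}{\mathcal W}\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}\newcommand{\Zc}{\mathcal Z}
\newcommand{\Eb}{\mathbb E}\newcommand{\Pb}{\mathbb P}\newcommand{\Rb}{\mathbb R}
\newcommand{\ib}{\mathbf i}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Von Neumann's gauge theorem for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of von Neumann, a matrix norm which depends only on the singular values is a symmetric gauge of them. Many penalties for low rank tensor recovery are built on this pattern from the higher order singular values. In this paper, we ask whether the pattern produces every norm of these values, at least up to a constant factor. For each order $D\ge3$ it does not, and the best factor on tensors of Tucker rank at most $r$ is $(\log\log r)^{1/2+o(1)}$. In contrast, Ky Fan's dominance theorem extends to tensors with a constant independent of the rank, and so does von Neumann's theorem for norms which treat all modes alike.
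\end{abstract}

\maketitle

\section{Introduction}
A tensor of order $D$ has $D$ matricizations, and the $D$ lists of their singular values form its spectrum \cite{DDV}. The spectrum is cheap to compute, and many convex penalties for tensor recovery are functions of it. Examples are the sum of nuclear norms \cite{MHWG}, the overlapped Schatten norms \cite{TS} and the Romera-Paredes--Pontil functional \cite{RP}. Chr\'etien and Wei \cite{CW1} study the last one for recovery from Gaussian filters, by passing from tensors to spectra through their trace inequality \cite{CW2}.

All these penalties are obtained by applying a symmetric convex function to the spectrum. For matrices there is no other way to proceed \cite{vN,Lewis}. For tensors, one may ask whether this recipe misses anything substantial. Is every norm which depends only on the spectrum comparable to a symmetric gauge of the spectrum, with a constant independent of the size?

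The purpose of this paper is to answer this question. Let $\kappa_D(r)$ be the best comparison constant on tensors of Tucker rank at most $r$; see Section \ref{s:norms} for the definition. Von Neumann's theorem says that $\kappa_2(r)=1$. We prove that for every $D\ge3$ and all large $r$,
\begin{equation}\label{main}
c_D\sqrt{\frac{\log\log r}{\log\log\log r}}\ \le\ \kappa_D(r)\ \le\ C_D\sqrt{\log\log r}.
\end{equation}
Thus the answer is negative, and the exponent $1/2$ is exact. We do not know whether the triple logarithm can be removed. We first treat the upper bound, then the lower bound, and finally the estimates which do not depend on the rank, with a consequence for Gaussian filters.

\section{Main facts about tensors and gauges}
We fix $D\ge3$. The letters $c,C$ denote positive constants depending only on $D$. A tensor is a finitely supported real array indexed by the \emph{cells} $\ib=(i_1,\dots,i_D)\in\mathbb N^D$. All formats thus lie in one space, by padding with zeros. Our norms are defined on this whole space, as the Schatten norms are for matrices.

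\subsection{Notations and operations}
The mode-$d$ \emph{slices} of $\Xc$ are obtained by fixing $i_d$, and its mode-$d$ \emph{fibers} by fixing all other indices. The slices are the rows of the matricization $\Xc_{(d)}$, and $\rho_d(\Xc)=\Xc_{(d)}\Xc_{(d)}^t$ is their Gram matrix. The tensor $\Xc\times_dT$ has mode-$d$ matricization $T\Xc_{(d)}$. If $T$ is a contraction, then
\begin{equation}\label{gram}
\rho_d(\Xc\times_dT)=T\rho_d(\Xc)T^t,\qquad \rho_e(\Xc\times_dT)\preceq\rho_e(\Xc)\quad(e\ne d),
\end{equation}
where $\preceq$ is the semidefinite order.

We relabel the indices of each mode freely. The direct sum $\Xc\oplus\Yc$ places $\Xc$ and $\Yc$ on disjoint indices in every mode. The Kronecker product $\Xc\boxtimes\Yc$ has the entry $\Xc_{\ib}\Yc_{\mathbf j}$ at $((i_1,j_1),\dots,(i_D,j_D))$. Their Gram matrices are $\rho_d(\Xc)\oplus\rho_d(\Yc)$ and $\rho_d(\Xc)\otimes\rho_d(\Yc)$.

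Two cells are \emph{separated} if they differ in at least two positions. Two tensors are separated if each nonzero cell of one is separated from each nonzero cell of the other. In that case $\rho_d(\Xc+\Yc)=\rho_d(\Xc)+\rho_d(\Yc)$ for all $d$. A tensor is \emph{free} if its nonzero cells are pairwise separated. Its Gram matrices are then diagonal.

\subsection{The spectrum}
Let $\sigma^{(d)}(\Xc)$ be the nonincreasing sequence of singular values of $\Xc_{(d)}$. The spectrum is $\sigma(\Xc)=(\sigma^{(1)}(\Xc),\dots,\sigma^{(D)}(\Xc))$; we omit the factor $1/\sqrt D$ used in \cite{CW1}. Tensors with the same spectrum are called \emph{isospectral}. An orthogonal change of basis in each mode gives $\rho_d(\Xc)=\diag(\sigma^{(d)}(\Xc))^2$ for all $d$. This is the Higher Order Singular Value Decomposition \cite{DDV}, and we then say that $\Xc$ is in \emph{HOSVD form}. By Tucker rank we mean the largest of the ranks of the $\Xc_{(d)}$.

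\subsection{Majorization}
All sequences are finitely supported. A \emph{symmetric gauge} is a seminorm on sequences which is invariant under permutations and sign changes. Let $K_i(s)$ be the sum of the $i$ largest numbers $|s_l|$. We write $s\prec_wz$ if $K_i(s)\le K_i(z)$ for all $i$. For nonnegative sequences, $s\prec_w z$ has the following standard consequences \cite{MOA}:
\begin{itemize}
\item $\sum_i(s_i-\theta)_+\le\sum_i(z_i-\theta)_+$ for all $\theta>0$;
\item $g(s)\le g(z)$ for every symmetric gauge $g$;
\item $s=Pz$ for a doubly substochastic matrix $P$. Any such matrix satisfies $Pz'\prec_wz'$ for all $z'\ge0$.
\end{itemize}
Each $K_i$ is additive on nonnegative nonincreasing sequences. In particular, the concatenation of such sequences is weakly majorized by their sum.

\subsection{Tensor norms}\label{s:norms}
A norm $N$ is \emph{spectrally invariant} if it takes equal values on isospectral tensors. A contraction is a convex combination of orthogonal matrices, so
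\begin{equation}\label{ideal}
N(\Xc\times_dT)\le\|T\|\,N(\Xc),\qquad N(\Xc)\le N(\Xc\oplus\Yc)\le N(\Xc)+N(\Yc).
\end{equation}
We call $N$ \emph{monotone} if $N(\Yc)\le N(\Xc)$ whenever $\sigma(\Yc)\le\sigma(\Xc)$ entrywise. The latter holds, for instance, when $\rho_d(\Yc)\preceq\rho_d(\Xc)$ for all $d$. For a monotone norm, comparison with $\Xc_1\oplus\dots\oplus\Xc_D$ gives
\begin{equation}\label{exchange}
\sigma^{(d)}(\Yc)\le\sigma^{(d)}(\Xc_d)\ \text{ for all }d\quad\Longrightarrow\quad N(\Yc)\le\sum_dN(\Xc_d).
\end{equation}

A \emph{joint gauge} is a seminorm $g(s_1,\dots,s_D)$ which is invariant under permutations and sign changes within each sequence $s_d$. We define $\kappa_D(r)$ as the infimum of the numbers $\kappa$ such that, for every spectrally invariant norm $N$, some joint gauge $g$ satisfies
\[
g(\sigma(\Xc))\le N(\Xc)\le\kappa\,g(\sigma(\Xc))\qquad\text{for all $\Xc$ of Tucker rank at most $r$.}
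\]

\section{Comparison of spectrally invariant norms with gauges}
\subsection{Previous works}
Von Neumann \cite{vN} showed that the unitarily invariant matrix norms are exactly the symmetric norms of the singular values. Fan \cite{Fan} showed that they respect weak majorization, and Lewis \cite{Lewis} developed the corresponding theory of convex functions. The gauge is found by restricting the norm to diagonal matrices.

The closest results for tensors are due to Chr\'etien and Wei. They prove that $\langle\Xc,\Yc\rangle\le\langle\sigma^{(d)}(\Xc),\sigma^{(d)}(\Yc)\rangle$ and describe the case of equality \cite{CW2}. In \cite{CW3} they extend Lewis's conjugacy formula to symmetric and to orthogonally decomposable tensors, and leave general tensors open. In those two classes the $D$ lists of singular values coincide, so diagonal tensors realize every spectrum. In general the lists differ, and they are tied by nontrivial constraints \cite{DSD,HU}. Restriction to the diagonal then no longer determines the norm. We are not aware of an earlier estimate of $\kappa_D(r)$.

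Two of our tools come from other subjects. Free tensors are standard in the study of moment polytopes \cite{Franz,CVZ}. The cyclic shifts of the harmonic sequence in Section \ref{s:lower} are the usual example showing that weak $L^1$ is not normable; see \cite{Kalton} for the logarithmic defect of convexity of that space.

\subsection{The upper bound}
\begin{theo}\label{upper}
Let $N$ be a spectrally invariant norm. There are symmetric gauges $g_1,\dots,g_D$ such that, for every $r\ge3$ and every tensor $\Yc$ of Tucker rank at most $r$,
\[
\max_dg_d(\sigma^{(d)}(\Yc))\ \le\ N(\Yc)\ \le\ C\sqrt{\log\log r}\ \max_dg_d(\sigma^{(d)}(\Yc)).
\]
\end{theo}
\begin{proof}
Define
\[
g_d(s)=\inf\Big\{\sum_kN(\Zc_k)\ :\ s\prec_w\sum_k\sigma^{(d)}(\Zc_k)\Big\},
\]
the infimum being over finite families of tensors. This is a symmetric gauge, and the first inequality is immediate.

Put $\Yc$ in HOSVD form and let $s_d=\sigma^{(d)}(\Yc)$. For each $d$, take a family $(\Zc_{d,k})_k$ admissible for $g_d(s_d)$, and write $\zeta_{d,k}=\sigma^{(d)}(\Zc_{d,k})$. Let $q=\lceil\log_2r\rceil$ and $M=q+2$. Apply Carath\'eodory's theorem for cones to the sum over $k$ of the vectors
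\[
\big(N(\Zc_{d,k}),K_1(\zeta_{d,k}),K_2(\zeta_{d,k}),K_4(\zeta_{d,k}),\dots,K_{2^q}(\zeta_{d,k})\big)\in\Rb^M .
\]
It lets us replace the family by $M$ nonnegative multiples of its members without changing this sum. Since $K_{2i}\le2K_i$, and $s_d$ has at most $r$ nonzero entries, the new family satisfies $s_d\prec_w2\sum_k\zeta_{d,k}$. Applying a doubly substochastic matrix, we can write
\[
s_d=\sum_{k=1}^Mz_{d,k},\qquad 0\le z_{d,k}\prec_w2\zeta_{d,k}.
\]

Let $N_2$ be the monotone norm of Section \ref{s:maj}, for which $N\le N_2\le25N$. Lemma \ref{maj} gives tensors $\Zc'_{d,k}$ with $\rho_d(\Zc'_{d,k})=\diag(z_{d,k})^2$ and $N_2(\Zc'_{d,k})\le CN(\Zc_{d,k})$. Lemma \ref{free} gives a free tensor $\Fc$ with $\rho_d(\Fc)\preceq\diag(s_d)^2$ for all $d$ and $N_2(\Yc)\le CN_2(\Fc)$. By Lemma \ref{add},
\[
N(\Yc)\le CN_2(\Fc)\le C\sqrt{\log(2M)}\sum_{d,k}N(\Zc_{d,k}).
\]
Taking the infimum over the original families proves the second inequality.
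\end{proof}

\subsection{The lower bound}\label{s:lower}
We construct a unit ball in which every tensor carries about the same Frobenius mass in modes $1$ and $2$ near each of many widely spaced ranks. The mass can then be measured in either mode. We switch between the two measurements, and an entropy term restores the convexity lost in switching.

Let $M$ be a sufficiently large integer, and put
\[
R=M^7,\qquad A=3M^3,\qquad\eta=A/R,\qquad\Delta=(D-2)(M+1),\qquad p=2-\frac1{\log\log M}.
\]
For an integer $x\ge0$, let $f_x$ be the unit vector whose first $R^{4x}$ entries equal $R^{-2x}$. For $x\ge1$, let $b_x=R^{4x-2}$ and consider the symmetric gauge
\[
\gamma_x(s)=\max\big\{\langle s,z\rangle:\ \|z\|_2\le1,\ \|z\|_\infty\le b_x^{-1/2},\ \|z\|_1\le b_{x+1}^{1/2}\big\}.
\]
The three constraints give
\begin{equation}\label{gamma}
\gamma_x(f_x)=1,\qquad\gamma_x(f_y)\le1/R\quad(y\ne x).
\end{equation}

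Here and in Section \ref{s:convex}, $d$ ranges over $\{1,2\}$, $\bar d=3-d$, and $k$ ranges over $\{1,\dots,M\}$. Let $J=\{1,\dots,M\}^2$, and let $(x_j)_{j\in J}$ enumerate $3\Delta,6\Delta,\dots,3M^2\Delta$. For $j=(j_1,j_2)\in J$, set $u_{d,k}(j)=M/l$, where $l\in\{1,\dots,M\}$ is congruent to $j_d-k$ modulo $M$. For $j$ uniform in $J$ and $v>0$, we have
\begin{equation}\label{harm}
\Pb_j\big(u_{d,k}(j)\ge v\big)\le\frac1v,\qquad\frac1M\sum_ku_{d,k}(j)=H:=\sum_{l=1}^M\frac1l\ge\log M.
\end{equation}
For a probability vector $t=(t_{d,k})\in\Rb^{2M}$, define
\[
a_d(t)=M^2f_0+\sum_{j\in J}\Big(Mf_{x_j}+\sum_kt_{d,k}u_{d,k}(j)f_{x_j+k}\Big).
\]
The coefficients of the $f_x$ in this expression have sum at most $A$. Let $\Omega$ be the set of pairs $(\Xc,t)$ such that
\[
\sigma^{(d)}(\Xc)\prec_wa_d(t)\quad(d=1,2),\qquad\|\sigma^{(e)}(\Xc)\|_1\le AR^{2M}\quad(e\ge3).
\]
This set is convex, because $K_i(\sigma^{(d)}(\cdot))$ and $\|\sigma^{(e)}(\cdot)\|_1$ are norms and $K_i(a_d(t))$ is affine in $t$.

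Fix a smooth function $\chi:(0,\infty)\to[0,1]$ equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. Put $\Theta(P,Q)=P^p\chi(P/Q)$ and
\[
\Gamma_{d,j}(\Xc)=\gamma_{x_j}(\sigma^{(d)}(\Xc)),\qquad P_{d,j}(t)=\Big(1+\sum_kt_{d,k}^2u_{d,k}(j)^2\Big)^{1/2}.
\]
Finally, with the absolute constant $C_0$ of Lemma \ref{convex}, let
\begin{equation}\label{Phi}
\Phi(\Xc,t)=\Eb_j\max_{d=1,2}\Big[\Gamma_{d,j}(\Xc)^p-\Theta\big(P_{\bar d,j}(t),P_{d,j}(t)\big)\Big]+\frac{C_0}{2-p}\sum_{d,k}t_{d,k}\log t_{d,k}.
\end{equation}

\begin{theo}\label{lower}
For all sufficiently large $r$, we have $\kappa_D(r)\ge c\sqrt{\log\log r/\log\log\log r}$.
\end{theo}
\begin{proof}
Take $M=\lfloor(\log r)^{1/4}\rfloor$ and consider
\[
B=\{\Xc:\ \text{there is $t$ with }(\Xc,t)\in\Omega\text{ and }\Phi(\Xc,t)\le5\}.
\]
By Lemma \ref{convex}, $B$ is convex. Membership in $B$ depends only on the spectrum, and $\|\Xc\|_F\le A$ on $B$. By \eqref{gamma}, $B$ contains every tensor whose matricizations all have nuclear norm at most $M^2$. The Minkowski functional $N$ of $B$ is therefore a spectrally invariant norm, and $N(e_1^{\otimes D})\le M^{-2}$.

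We first exhibit further elements of $B$. Let $\Tc_{d,k,j}$ have the entry $R^{-2(x_j+k)}$ at the cells
\[
i_{\bar d}=\alpha,\quad i_d=(\alpha,\beta),\quad i_3=\beta,\quad i_4=\dots=i_D=1\qquad(\alpha\le R^{4x_j},\ \beta\le R^{4k}),
\]
and zero elsewhere. It is free, with singular values $f_{x_j}$, $f_{x_j+k}$ and $f_k$ in the modes $\bar d$, $d$ and $3$. Put
\[
\Zc_{d,k}=\bigoplus_{j\in J}u_{d,k}(j)\,\Tc_{d,k,j},
\]
and let $t$ be the point mass at $(d,k)$. Comparing concatenations with sums shows that $(\Zc_{d,k},t)\in\Omega$. Together with \eqref{gamma}, it also gives $\Gamma_{d,j}(\Zc_{d,k})\le\eta\le1$ for all $j$. At this pair the entropy term vanishes and $P_{\bar d,j}=1$. The bracket of index $d$ in \eqref{Phi} is at most $1$. By Lemma \ref{transfer}, the other is at most $1+P_{d,j}^p-\Theta(P_{d,j},1)\le5$. Hence $N(\Zc_{d,k})\le1$.

Next, let $y$ be the concatenation of the $f_{x_j}$, so that $\|y\|_2=M$, and let
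\[
\Yc=\sum_iy_i\;e_i\otimes e_i\otimes e_1\otimes\dots\otimes e_1 .
\]
Then $\Gamma_{d,j}(\Yc)\ge1$ for all $d,j$. For every $t$ and $j$, one of the two terms $\Theta$ in \eqref{Phi} vanishes. Thus $\lambda\Yc\in B$ with $\lambda>0$ implies
\[
\lambda^p\le5+\frac{C_0\log(2M)}{2-p}\le C\log M\log\log M .
\]
Since $1/p\le1/2+1/(2\log\log M)$, it follows that
\begin{equation}\label{NY}
N(\Yc)\ge c\,(\log M\log\log M)^{-1/2}.
\end{equation}

The tensors $\Yc$ and $\Zc_{d,k}$ have Tucker rank at most $M^2R^{4(3M^2\Delta+M)}\le e^{M^4}\le r$. Let $g$ be a joint gauge with $g\circ\sigma\le N$ on tensors of Tucker rank at most $r$. By sign invariance, replacing arguments of $g$ by zero does not increase it. By \eqref{harm}, $Hy$ is the average over $k$ of rearrangements of $\sigma^{(\bar d)}(\Zc_{d,k})$, for either value of $d$. Therefore
\begin{align*}
g(\sigma(\Yc))&\le g(y,0,0,\dots,0)+g(0,y,0,\dots,0)+g(0,0,Me_1,\dots,Me_1)\\
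&\le\frac2H+\frac1M\le\frac3{\log M}.
\end{align*}
With \eqref{NY}, this gives $\kappa_D(r)\ge c\sqrt{\log M/\log\log M}$, as required.
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove \eqref{main}.

\subsection{Estimates independent of the rank}
The loss in \eqref{main} affects neither Ky Fan's theorem nor the norms which treat all modes alike.

\begin{theo}\label{kyfan}
Let $N$ be a spectrally invariant norm.
\begin{itemize}
\item[1.] If $\sigma^{(d)}(\Yc)\prec_w\sigma^{(d)}(\Xc_d)$ for $d=1,\dots,D$, then $N(\Yc)\le3200\sum_dN(\Xc_d)$.
\item[2.] Assume that $N$ is also invariant under permutations of the modes, and let $g(s)=N(\sum_is_ie_i^{\otimes D})$. Then, for all $\Xc$,
\[
\frac1{5D}\max_dg(\sigma^{(d)}(\Xc))\le N(\Xc)\le5D\max_dg(\sigma^{(d)}(\Xc)).
\]
\end{itemize}
\end{theo}
\begin{proof}
The first part follows from Lemma \ref{maj} and from \eqref{exchange} applied to $N_2$. For the second, apply \eqref{exchange} to the norm $N^+$ of Lemma \ref{mono}. The right inequality comes from comparing $\Xc$ with the $D$ diagonal tensors whose diagonals are the $\sigma^{(d)}(\Xc)$. The left one comes from comparing each of these diagonal tensors with the $D$ tensors obtained from $\Xc$ by shifting the modes cyclically.
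\end{proof}

Mu, Huang, Wright and Goldfarb \cite[Theorem 3]{MHWG} bound from below the number of Gaussian filters needed by weighted sums of nuclear norms. With a weaker constant and probability estimate, their bound extends to all spectrally invariant norms.

\begin{coro}
Let $N$ be spectrally invariant, let $\Xc^\sharp\in\Rb^{n\times\dots\times n}$ with $n\ge2$ and $\|\Xc^\sharp\|_F=1$, and let $\varrho=\min_d\|\sigma^{(d)}(\Xc^\sharp)\|_1^2$. Let $\Gc_1,\dots,\Gc_m$ be independent standard Gaussian tensors of this format. The probability that $\Xc^\sharp$ minimizes $N(\Xc)$ subject to $\langle\Gc_i,\Xc\rangle=\langle\Gc_i,\Xc^\sharp\rangle$, $i=1,\dots,m$, is at most $C\sqrt{m/(\varrho\,n^{D-1})}$.
\end{coro}
\begin{proof}
As $\varrho\le n$, we may assume $m<n^D$. Normalize $N(\Xc^\sharp)=1$. A standard Gaussian tensor $\Gc$ satisfies $\sigma^{(d)}(\Gc)\prec_wn\varrho^{-1/2}\|\Gc_{(d)}\|\,\sigma^{(d)}(\Xc^\sharp)$ and $\Eb\|\Gc_{(d)}\|\le2n^{(D-1)/2}$. Theorem \ref{kyfan} gives $\Eb N(\Gc)\le Cn^{(D+1)/2}\varrho^{-1/2}$. By Jensen's inequality, a uniform unit tensor $\Wc$ orthogonal to $\Xc^\sharp$ then satisfies $\Eb N(\Wc)\le C\sqrt{n/\varrho}$.

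The projection of $\Xc^\sharp$ on the span of the filters is feasible. It is distributed as $a\Xc^\sharp+\sqrt{a(1-a)}\,\Wc$, where $a\in[0,1]$ is independent of $\Wc$ and $\Eb a=m/n^D$. Its expected $N$-norm is at most $C\sqrt{m/(\varrho n^{D-1})}$, and Markov's inequality concludes the proof.
\end{proof}

\section{Some results on spectrally invariant norms}
\subsection{An equivalent monotone norm}
For $b\in\mathbb Z/5\mathbb Z$, let
\[
\Uc_b=\sum_{a\in\mathbb Z/5\mathbb Z}e_{a+b}\otimes e_{a+2b}\otimes e_a\otimes\dots\otimes e_a .
\]
Any two of $a+b$, $a+2b$, $a$ determine $(a,b)$, so the $25$ cells involved are pairwise separated. Hence, for arbitrary tensors $\Ac_0,\dots,\Ac_4$,
\begin{equation}\label{latin}
\rho_d\Big(\sum_b\Ac_b\boxtimes\Uc_b\Big)=\Big(\sum_b\rho_d(\Ac_b)\Big)\otimes I_5 .
\end{equation}

\begin{lemm}\label{mono}
If $N$ is spectrally invariant, then $N^+(\Xc)=N(\Xc\boxtimes\Uc_0)$ is a monotone norm, and $N\le N^+\le5N$.
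\end{lemm}
\begin{proof}
The tensor $\Xc\boxtimes\Uc_0$ is a direct sum of five copies of $\Xc$, so the bounds follow from \eqref{ideal}.

Let $\Xc,\Yc\in\Rb^{n\times\dots\times n}$ be in HOSVD form with $\sigma(\Yc)\le\sigma(\Xc)$. Write $\rho_d(\Xc)-\rho_d(\Yc)=\diag(\delta_d)$. The vectors $\delta_d\ge0$ have a common sum $\tau$, which we may assume positive. List as $\Bc_1,\dots,\Bc_q$ the tensors with the single entry $(\tau^{1-D}\prod_d\delta_{d,i_d})^{1/2}$ at a cell $\ib$. Then $\sum_l\rho_d(\Bc_l)=\diag(\delta_d)$.

Fix $\epsilon>0$ and an integer $T\ge D\tau/\epsilon$. For $0\le l\le q$, there is a tensor $\Wc_l$ with
\[
\rho_d(\Wc_l)=\epsilon I_n+T^{-1}\sum_{l'\le l}\rho_d(\Bc_{l'})\qquad\text{for all }d.
\]
Indeed, write the right side as $\epsilon I_n+\diag(\nu_d)$, where the $\nu_d\ge0$ have a common sum $\tau'\le\tau/T$. On the cells with $i_1+\dots+i_D\equiv0\pmod n$, take entries whose squares are
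\[
n^{2-D}\Big(\epsilon+\sum_d\nu_{d,i_d}-(D-1)\tau'/n\Big)\ge0 .
\]
These cells are pairwise separated. Any two coordinates of a uniformly chosen one are independent and uniform, so the Gram matrices are as claimed.

For $0\le k\le T$, put
\[
\Sc_{k,l}=\sqrt{1-k/T}\;\Yc\boxtimes\Uc_0+\sqrt{k/T}\;\Xc\boxtimes\Uc_1+\Wc_l\boxtimes\Uc_2 .
\]
By \eqref{latin}, both tensors $\Sc_{k,l-1}\pm T^{-1/2}\Bc_l\boxtimes\Uc_3$ are isospectral to $\Sc_{k,l}$. Averaging them gives $N(\Sc_{k,l-1})\le N(\Sc_{k,l})$. Moreover, $\Sc_{k,q}$ is isospectral to $\Sc_{k+1,0}$ for $k<T$. Hence $N(\Sc_{0,0})\le N(\Sc_{T,0})$. Since $\Wc_0$ is $\sqrt\epsilon$ times a fixed tensor, letting $\epsilon\to0$ yields $N^+(\Yc)\le N^+(\Xc)$.
\end{proof}

\subsection{Majorization in one mode}\label{s:maj}
Given a spectrally invariant norm $N$, put $N_1=N^+$ and $N_2=N_1^+$. Both are monotone, and $N\le N_2\le25N$.

\begin{lemm}\label{maj}
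If $0\le s\prec_w\sigma^{(d)}(\Zc)$, there is a tensor $\Zc'$ with $\rho_d(\Zc')=\diag(s)^2$ and $N_2(\Zc')\le128\,N_2(\Zc)$.
\end{lemm}
\begin{proof}
Assume $s\ne0$, take $d=1$ to fix the notation, put $\Zc$ in HOSVD form, and let $z=\sigma^{(1)}(\Zc)$. Round the nonzero entries of $s$ and of $8z$ up to integer powers of $4$, obtaining $\hat s\le4s$ and $\hat z\le32z$. Rescaling the slices of $\Zc$ gives a tensor $\hat\Zc$ with $\rho_1(\hat\Zc)=\diag(\hat z)^2$ and $N_2(\hat\Zc)\le32N_2(\Zc)$. For every power $\theta$ of $4$,
\begin{equation}\label{kraft}
\sum_{\hat s_i\ge\theta}\hat s_i\le2\sum_i(\hat s_i-\theta/2)_+\le2\sum_i(4z_i-\theta/2)_+\le\sum_{\hat z_i\ge\theta}\hat z_i .
\end{equation}

We grow a finite forest whose roots carry the nonzero values $\hat z_i$. Splitting a node gives it four children, each with a quarter of its value. Run through the powers $\theta$ in decreasing order, down to the least nonzero entry of $\hat s$. On reaching $\theta$, there are $\theta^{-1}(\sum_{\hat z_i\ge\theta}\hat z_i-\sum_{\hat s_i>\theta}\hat s_i)$ nodes of value $\theta$. By \eqref{kraft}, we can reserve one for each entry of $\hat s$ equal to $\theta$. We split the others. In the end, the values of the leaves include all nonzero entries of $\hat s$, with multiplicity.

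To carry out the splittings on tensors, let
\[
\Ec=\frac14\sum_{a,b\in\{1,2\}}e_{(a,b)}\otimes e_a\otimes e_b\otimes\dots\otimes e_b,\qquad\rho_1(\Ec)=\frac{I_4}{16},\quad\rho_e(\Ec)=\frac{I_2}8\quad(e\ge2).
\]
The nodes of depth $l$ index some of the mode-$1$ slices of $\hat\Zc\boxtimes\Ec^{\boxtimes l}$. These slices are orthogonal, and their norms are the values of the nodes. Let $\Cc_l$ consist of these slices. Write $\Cc_l=\Ac_l+\Bc_l$, where $\Ac_l$ contains the leaves and $\Bc_l$ the split nodes. Let $\Rc_l$ be $8^{-l/2}$ times the direct sum of $2^l$ copies of $\hat\Zc$. By \eqref{gram} and \eqref{ideal},
\begin{equation}\label{reserve}
\sigma^{(e)}(\Cc_l)\le\sigma^{(e)}(\Rc_l)\quad(e\ge2),\qquad N_2(\Rc_l)\le2^{-l/2}N_2(\hat\Zc).
\end{equation}

Set $\Xc_l=\Ac_0\oplus\dots\oplus\Ac_{l-1}\oplus\Cc_l$, so that $\Xc_0=\hat\Zc$. Fix $l$ and write $\Xc_l=\Ac+\Bc_l$; then $\Xc_{l+1}=\Ac\oplus\Cc_{l+1}$. Let $\Bc^1,\dots,\Bc^4$ be copies of $\Bc_l$ moved to four disjoint sets of unused mode-$1$ indices. By \eqref{latin}, each $\Ac\boxtimes\Uc_0+\Bc^b\boxtimes\Uc_b$ is isospectral to $\Xc_l\boxtimes\Uc_0$. Their average $\Tc$ thus satisfies $N_1(\Tc)\le N_2(\Xc_l)$, and in every mode $e$,
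\[
\rho_e(\Tc)=\Big(\rho_e(\Ac)+\frac1{16}\sum_{b=1}^4\rho_e(\Bc^b)\Big)\otimes I_5 .
\]
In mode $1$, $\Tc$ has the singular values of $\Xc_{l+1}\boxtimes\Uc_0$. In the other modes, its singular values dominate those of $\Ac\boxtimes\Uc_0$. By \eqref{reserve}, the spectrum of $\Tc\oplus(\Rc_{l+1}\boxtimes\Uc_0)$ dominates that of $\Xc_{l+1}\boxtimes\Uc_0$ entrywise. Monotonicity of $N_1$ gives
\[
N_2(\Xc_{l+1})\le N_2(\Xc_l)+2^{-(l+1)/2}N_2(\hat\Zc).
\]
Hence $N_2(\Xc_l)\le4N_2(\hat\Zc)$ for all $l$. For large $l$, the mode-$1$ singular values of $\Xc_l$ are the values of the leaves, and a contraction in mode $1$ produces $\Zc'$.
\end{proof}

\subsection{Reduction to free tensors}
\begin{lemm}\label{free}
Let $N$ be monotone and let $\Yc$ be in HOSVD form. There is a free tensor $\Fc$ with $\rho_d(\Fc)\preceq\rho_d(\Yc)$ for all $d$ and $N(\Yc)\le CN(\Fc)$.
\end{lemm}
\begin{proof}
Discard the zero slices and write $\rho_d(\Yc)=\diag(\lambda_d)$. Give the cell $\ib$ the weight $w_\ib=\min_d\lambda_{d,i_d}$. Along any mode-$d$ fiber, $\sum\Yc_\ib^2/\lambda_{e,i_e}\le1$ for every $e$. For $e\ne d$ this holds because the fiber lies in one mode-$e$ slice. For $e=d$ it is Bessel's inequality for the normalized slices. Thus $\sum\Yc_\ib^2/w_\ib\le D$ along every fiber.

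Let $\epsilon=1/(4D^2)$, and select the cells independently with probabilities $\epsilon\Yc_\ib^2/w_\ib$. The expected selected weight in the slice $i_d=i$ is $\epsilon\lambda_{d,i}$. Retain a selected cell $\ib$ if both of the following hold:
\begin{itemize}
\item no other selected cell shares a fiber with it;
\item for each $d$, the other selected cells of its mode-$d$ slice have total weight at most $\lambda_{d,i_d}$.
\end{itemize}
By the union bound and Markov's inequality, a cell is retained, given that it is selected, with probability at least $1-D^2\epsilon-D\epsilon\ge1/2$. Let $\Fc$ have the entry $\sqrt{w_\ib/2}$ at each retained cell, and zero elsewhere. Then $\Fc$ is free, and
\[
\rho_d(\Fc)\preceq\rho_d(\Yc),\qquad\Eb\,\rho_d(\Fc)\succeq\frac\epsilon4\,\rho_d(\Yc).
\]

Take independent copies $\Fc_1,\dots,\Fc_D$ and the diagonal contractions $T_d=(\rho_d(\Fc_d)\rho_d(\Yc)^{-1})^{1/2}$. By \eqref{gram}, the tensor $\Yc'=\Yc\times_1T_1\cdots\times_DT_D$ satisfies $\rho_d(\Yc')\preceq\rho_d(\Fc_d)$. Hence $N(\Yc')\le\sum_dN(\Fc_d)$ by \eqref{exchange}. On the other hand, $\Eb\Yc'=\Yc\times_1\Eb T_1\cdots\times_D\Eb T_D$, and $\Eb T_d\succeq\Eb T_d^2\succeq(\epsilon/4)I$. By \eqref{ideal} and convexity,
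\[
N(\Yc)\le(4/\epsilon)^DN(\Eb\Yc')\le D(4/\epsilon)^D\,\Eb N(\Fc).
\]
Some realization of $\Fc$ therefore has the required properties.
\end{proof}

\subsection{The sum of several spectra}
The next lemma is the source of the square root in \eqref{main}. We pay a factor $\log M$ once, for random weights which are a dyadic form of a truncated $1$-stable variable. We then collect squared mass in $\log M$ steps, none of which increases the expected norm.

\begin{lemm}\label{add}
Let $N$ be monotone. For $d\le D$ and $k\le M$, let $\Zc_{d,k}$ satisfy $\rho_d(\Zc_{d,k})=\diag(z_{d,k})^2$ with $z_{d,k}\ge0$, and put $s_d=\sum_kz_{d,k}$. If $\Fc$ is free and $\rho_d(\Fc)\preceq\diag(s_d)^2$ for all $d$, then
\[
N(\Fc)\le C\sqrt{\log(2M)}\sum_{d,k}N(\Zc_{d,k}).
\]
\end{lemm}
\begin{proof}
In each mode $e\ne d$, move $\Zc_{d,k}$ to indices used by none of the other tensors. As $D-1\ge2$, the tensors $\Fc$ and $\Zc_{d,k}$ are now pairwise separated. For a nonnegative array $y$ and nonnegative sequences $w=(w_{d,k})$, put
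\[
\Sc(y,w)=y\circ\Fc+\sum_{d,k}\Zc_{d,k}\times_d\diag(w_{d,k}),
\]
where $\circ$ is the entrywise product. The matrix $\rho_d(\Sc(y,w))$ is the direct sum of the diagonal matrix with entries
\begin{equation}\label{load}
\sum_{\ib:\,i_d=i}y_\ib^2\Fc_\ib^2+\sum_kw_{d,k,i}^2\,z_{d,k,i}^2
\end{equation}
and of blocks coming from the $\Zc_{e,k}$ with $e\ne d$. By \eqref{gram}, these blocks decrease when $w$ decreases.

We consider only indices with $s_{d,i}>0$. Put $v_{d,k,i}=z_{d,k,i}/s_{d,i}$, so that $\sum_kv_{d,k,i}=1$, and let $L=\lceil\log_2(2M)\rceil$. At each stage $h=0,\dots,L$ we define a random pair $(y,\pi)$. The variables $\pi_{d,k,l}$, $0\le l<2L$, will be independent Poisson variables with means $2^{h-l}$. They determine
\begin{equation}\label{weights}
w_{d,k,i}=\sum_l\pi_{d,k,l}\,2^{l-h}\,\mathbf 1\{2^{l-h}v_{d,k,i}\ge1\}.
\end{equation}
At stage $0$ take $y=0$. By \eqref{ideal},
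\begin{equation}\label{cost}
\Eb N(\Sc(y,w))\le2L\sum_{d,k}N(\Zc_{d,k}).
\end{equation}

Given stage $h<L$, define $w'\le w$ by replacing the threshold $1$ in \eqref{weights} with $2$. Let $I_d$ be the set of $i$ such that $w'_{d,k,i}<w_{d,k,i}$ for some $k$. Let $\xi$ be the indicator of $I_1\times\dots\times I_D$, and put $y'=(y^2+\xi^2)^{1/2}$. When $(y,w)$ is replaced with $(y',w')$, the entry \eqref{load} is unchanged for $i\notin I_d$. For $i\in I_d$, its first sum grows by at most $s_{d,i}^2$. Its second sum drops by at least $s_{d,i}^2$, because $(w_{d,k,i}-w'_{d,k,i})v_{d,k,i}\ge1$ for some $k$. By monotonicity,
\[
N(\Sc(y',w'))\le N(\Sc(y,w)).
\]
To form stage $h+1$, take two independent copies of $(y',\pi)$, average the arrays $y'$ and add the Poisson variables. The average of the two copies of $w'$ is exactly \eqref{weights} at stage $h+1$. Since $\Sc$ is linear, \eqref{cost} persists at every stage.

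It remains to see that $y$ grows. Fix $h<L$, $d$ and $i$. The $v_{d,k,i}$ which are at least $1/(2M)$ have sum at least $1/2$. For each of them, $l=h+\lceil\log_2(1/v_{d,k,i})\rceil$ lies in $[0,2L)$ and satisfies $1\le2^{l-h}v_{d,k,i}<2$. The corresponding $\pi_{d,k,l}$ has mean at least $v_{d,k,i}/2$, and if it is nonzero then $i\in I_d$. Thus $\Pb(i\in I_d)\ge1-e^{-1/4}$. The sets $I_d$ are independent, so $\Eb\xi_\ib\ge c_0:=(1-e^{-1/4})^D$ on the support of $\Fc$. By convexity of the Euclidean norm,
\[
(\Eb y'_\ib)^2\ge(\Eb y_\ib)^2+c_0^2 .
\]
At stage $L$ we therefore have $\Eb y\ge c_0\sqrt L$ on the support of $\Fc$. Since $\Fc$ is free and $N$ is monotone,
\[
c_0\sqrt L\,N(\Fc)\le N(\Eb y\circ\Fc)\le\Eb N(\Sc(y,0))\le\Eb N(\Sc(y,w)).
\]
The lemma now follows from \eqref{cost}.
\end{proof}

\subsection{The convexity of $\Phi$}\label{s:convex}
We return to the notation of Section \ref{s:lower}, with $M$ sufficiently large.

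\begin{lemm}\label{transfer}
For $(\Xc,t)\in\Omega$, $j\in J$ and $d\in\{1,2\}$,
\[
\Gamma_{\bar d,j}(\Xc)^p\le\Gamma_{d,j}(\Xc)^p+P_{d,j}(t)^p .
\]
\end{lemm}
\begin{proof}
Write $a_d(t)=\sum_x\alpha_{d,x}f_x$ and $s=\sigma^{(d)}(\Xc)$. For $x\ge1$, let $\mu_{d,x}$ be the Euclidean norm of the restriction of $s$ to $(b_x,b_{x+1}]$. For every $y\ge0$ we have $K_{b_x}(f_y)\le\sqrt{b_x}/R$. Hence
\begin{equation}\label{edge}
K_{b_x}(s)\le\eta\sqrt{b_x},\qquad s_i\le\eta/\sqrt{b_x}\quad(i\ge b_x).
\end{equation}
Splitting $\langle s,z\rangle$ at $b_x$ and $b_{x+1}$ gives $\gamma_x(s)\le\mu_{d,x}+2\eta$. Conversely, if $\mu_{d,x}\ge\eta$, then the normalized restriction of $s$ to $(b_x,b_{x+1}]$ is admissible in the definition of $\gamma_x$. Using also \eqref{gamma}, we obtain, in both modes,
\begin{equation}\label{window}
\mu_{d,x}-\eta\le\gamma_x(s)\le\mu_{d,x}+2\eta,\qquad\gamma_x(s)\le\alpha_{d,x}+\eta .
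\end{equation}

Put $\Xc$ in HOSVD form, and let $x=x_j$ and $h=R^{4M+2}$, so that $h^{D-2}\le R^{4\Delta}$. By the mass of a set of cells we mean the sum of the squared entries on it. The cells with $i_{\bar d}\in(b_x,b_{x+1}]$ have mass $\mu_{\bar d,x}^2$. For each $e\ge3$, those with $i_e>h$ have mass at most $\|\sigma^{(e)}(\Xc)\|_1^2/h\le\eta^2$. Remove them.

Among the remaining cells, those with $i_d\le b_{x-\Delta}$ form a submatrix of $\Xc_{(\bar d)}$ with at most $b_{x-\Delta}h^{D-2}\le b_x$ columns. The rows of $\Xc_{(\bar d)}$ are orthogonal, so by \eqref{edge} this submatrix has operator norm at most $\eta/\sqrt{b_x}$. Its mass is at most $\eta^2$. Those with $i_d>b_{x+\Delta+1}$ form a submatrix of $\Xc_{(d)}$ with at most $b_{x+1}h^{D-2}\le b_{x+\Delta+1}$ columns, and have mass at most $\eta^2$ for the same reason. Therefore
\[
\mu_{\bar d,x}^2\le\sum_{|y-x|\le\Delta}\mu_{d,y}^2+D\eta^2 .
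\]
For $0<|y-x|\le\Delta$, the only coefficients $\alpha_{d,y}$ which can be nonzero are $\alpha_{d,x+k}=t_{d,k}u_{d,k}(j)$. By \eqref{window} and the triangle inequality,
\[
\Gamma_{\bar d,j}\le\big(\Gamma_{d,j}^2+P_{d,j}^2-1\big)^{1/2}+C\eta\sqrt M .
\]
The first term is at most $2M+1$, and $\eta=3M^{-4}$. Squaring gives $\Gamma_{\bar d,j}^2\le\Gamma_{d,j}^2+P_{d,j}^2$ for large $M$. The lemma follows since $p\le2$.
\end{proof}

\begin{lemm}\label{convex}
For a suitable absolute constant $C_0$, the function $\Phi$ is convex on $\Omega$.
\end{lemm}
\begin{proof}
Fix $(\Xc,t)\in\Omega$ with all $t_{d,k}>0$. Call $j$ \emph{balanced} if $1/2\le P_{1,j}/P_{2,j}\le2$. If instead $P_{d,j}>2P_{\bar d,j}$, the two brackets in \eqref{Phi} are $\Gamma_{d,j}^p$ and $\Gamma_{\bar d,j}^p-P_{d,j}^p$. By Lemma \ref{transfer} the first attains the maximum, and its term $\Theta$ vanishes near $t$. Choose this bracket when $j$ is not balanced, and any maximizing bracket otherwise.

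Freezing these choices gives a minorant of $\Phi$ which agrees with $\Phi$ at $(\Xc,t)$. Each $\Gamma_{d,j}$ is a norm by von Neumann's theorem, so the minorant is the sum of a convex function of $\Xc$ and a smooth function $\varphi$ of $t$. We show that $\varphi$ has positive definite Hessian at $t$.

For a direction $\dot t$, put $V_{d,j}^2=\sum_k\dot t_{d,k}^{\,2}u_{d,k}(j)^2$. The first and second derivatives of $P_{d,j}$ in this direction are bounded in absolute value by $V_{d,j}$ and $V_{d,j}^2/P_{d,j}$. The function $\Theta$ is smooth and homogeneous of degree $p$. For $1/2\le P/Q\le2$, its first and second partial derivatives are thus $O(P^{p-1})$ and $O(P^{p-2})$, uniformly in $p\in[1,2]$. Hence, for an absolute constant $C_1$, the second derivative of $\varphi$ satisfies
\begin{equation}\label{hess}
\ddot\varphi\ge\sum_{d,k}\dot t_{d,k}^{\,2}\Big(\frac{C_0}{(2-p)t_{d,k}}-C_1\Eb_j\big[\mathbf 1\{j\text{ balanced}\}\,P_{d,j}^{p-2}u_{d,k}(j)^2\big]\Big).
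\end{equation}

By \eqref{harm}, $\Eb_j\min(1,\tau^2u_{d,k}(j)^2)\le2\tau$ for $\tau\ge0$. It follows that, for $v\ge1$,
\[
\Pb_j(P_{d,j}\ge v)\le\Eb_j\min(1,P_{d,j}^2/v^2)\le\frac1{v^2}+\sum_k\frac{2t_{d,k}}v\le\frac3v ,
\]
and the final bound is trivial for $v<1$. Now $P_{d,j}$ and $u_{d,k}(j)$ depend only on $j_d$, while $P_{\bar d,j}$ depends only on the independent coordinate $j_{\bar d}$. Given $j_d$, the probability that $j$ is balanced is therefore at most $6/P_{d,j}$. Let $\psi(v)=\min(v^2,v^{p-1})$. Since $P_{d,j}\ge\max(1,t_{d,k}u_{d,k}(j))$, the expectation in \eqref{hess} is at most
\[
\frac6{t_{d,k}^2}\,\Eb_j\,\psi\big(t_{d,k}u_{d,k}(j)\big)\le\frac6{t_{d,k}}\int_0^\infty\frac{\psi'(v)}v\,dv=\frac{6(3-p)}{(2-p)t_{d,k}}\le\frac{12}{(2-p)t_{d,k}},
\]
where we used \eqref{harm} again. With $C_0=13C_1$, the Hessian is positive definite.

Consequently, on a segment of $\Omega$ where all $t_{d,k}$ are positive, $\Phi$ has a local supporting line at every interior point. A continuous function with this property is convex. Otherwise, its difference with some chord would have a positive maximum, and there would be no local supporting line at the leftmost maximizer. Finally, any segment of $\Omega$ is a limit of such segments, obtained by mixing it with $(0,t)$ for uniform $t$. The lemma follows by continuity.
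\end{proof}

\begin{thebibliography}{99}
\bibitem{CW1} S. Chr\'etien and T. Wei, \emph{Sensing tensors with Gaussian filters}, arXiv:1505.08049.
\bibitem{CW2} S. Chr\'etien and T. Wei, \emph{Von Neumann's inequality for tensors}, arXiv:1502.01616.
\bibitem{CW3} S. Chr\'etien and T. Wei, \emph{On the subdifferential of symmetric convex functions of the spectrum for symmetric and orthogonally decomposable tensors}, arXiv:1606.09471.
\bibitem{CVZ} M. Christandl, P. Vrana and J. Zuiddam, \emph{Universal points in the asymptotic spectrum of tensors}, arXiv:1709.07851.
\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle, \emph{A multilinear singular value decomposition}, SIAM J. Matrix Anal. Appl. \textbf{21} (2000), 1253--1278.
\bibitem{DSD} I. Domanov, A. Stegeman and L. De Lathauwer, \emph{On the largest multilinear singular values of higher-order tensors}, arXiv:1612.03751.
\bibitem{Fan} K. Fan, \emph{Maximum properties and inequalities for the eigenvalues of completely continuous operators}, Proc. Nat. Acad. Sci. USA \textbf{37} (1951), 760--766.
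\bibitem{Franz} M. Franz, \emph{Moment polytopes of projective $G$-varieties and tensor products of symmetric group representations}, J. Lie Theory \textbf{12} (2002), 539--549.
\bibitem{HU} W. Hackbusch and A. Uschmajew, \emph{On the interconnection between the higher-order singular values of real tensors}, Numer. Math. \textbf{135} (2017), 875--894.
\bibitem{Kalton} N. J. Kalton, \emph{Convexity, type and the three space problem}, Studia Math. \textbf{69} (1981), 247--287.
\bibitem{Lewis} A. S. Lewis, \emph{The convex analysis of unitarily invariant matrix functions}, J. Convex Anal. \textbf{2} (1995), 173--183.
\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold, \emph{Inequalities: theory of majorization and its applications}, 2nd ed., Springer, 2011.
\bibitem{MHWG} C. Mu, B. Huang, J. Wright and D. Goldfarb, \emph{Square deal: lower bounds and improved relaxations for tensor recovery}, arXiv:1307.5870.
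\bibitem{RP} B. Romera-Paredes and M. Pontil, \emph{A new convex relaxation for tensor completion}, arXiv:1307.4653.
\bibitem{TS} R. Tomioka and T. Suzuki, \emph{Convex tensor decomposition via structured Schatten norm regularization}, arXiv:1303.6370.
\bibitem{vN} J. von Neumann, \emph{Some matrix inequalities and metrization of matrix space}, Tomsk Univ. Rev. \textbf{1} (1937), 286--300.
\end{thebibliography}

\end{document}
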